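# Single-index models with few relevant components: arbitrary links and unknown collinearity

Claude

*Autonomous unpublished manuscript*

**Summary.** The partial least squares estimator of a single-index model rests on two conditions: the index involves only a few eigenvectors of the predictor covariance matrix, and it is correlated with the response. We keep the first condition, drop the second and ask how many observations are needed. The predictors are centred normal, with unknown covariance matrix of any dimension and spectrum. The number of relevant eigenvectors and their shares of the index are fixed. The link is unknown, and $k$ is the order of its first non-constant inverse regression moment. We give an explicit function $n^*$ of $k$ and the eigenvalues, and a polynomial time estimator that is consistent whenever $n^*\log^3 n=o(n)$. For bounded Lipschitz links, $n^*$ is also necessary up to logarithmic factors: one of its two terms for all estimators, and the other for statistical query algorithms and low degree tests. When the $p$ eigenvalues are evenly spread and $k\ge2$, $n^*$ has order $p^{2k/(k+2)}$. This is below $p^2$ for every link, whereas uncorrelated predictors give $p^{k/2}$.

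*Keywords*: Collinearity; Generative exponent; Partial least squares; Relevant components; Single-index models; Sliced inverse regression

## 1. Introduction

Partial least squares (PLS) is intended for regressions with many collinear predictors, in which only a few eigenvectors of the covariance matrix are relevant to the response (Helland and Almøy, 1994; Cook *et al.*, 2013). Naik and Tsai (2000) carried the method to single-index models. For a fixed number $p$ of normal predictors, they showed that PLS converges to a multiple of the index vector. They also compared it by simulation with sliced inverse regression (SIR) (Duan and Li, 1991) under collinearity. Two questions remain. First, the multiple is zero whenever the response is uncorrelated with the index, as it is for an even link. Second, a limit with $p$ fixed cannot show how collinearity affects the sample size required.

Later work has treated these questions largely separately. Chun and Keleş (2010), Cook and Forzani (2019) and Lu *et al.* (2026) studied PLS with growing $p$ in linear models, and Lin *et al.* (2018) studied SIR with growing $p$. For a general link, the difficulty depends on the order $k$ of the first non-constant inverse regression moment. PLS and SIR need $k=1$, and sliced average variance estimation (Cook and Weisberg, 1991) reaches $k=2$. For identity covariance and $k\geq 2$, Damian *et al.* (2024) showed that order $p^{k/2}$ observations suffice in polynomial time, and are necessary for statistical query and low degree methods. Damian *et al.* (2025) removed the need to know the link. Ba *et al.* (2023), Mousavi-Hosseini *et al.* (2023) and Braun *et al.* (2025) showed that gradient methods gain when the index is aligned with directions of large variance.

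In this paper we determine the sample size, up to logarithmic factors, for normal predictors with a fixed number of relevant components. The dimension and spectrum are arbitrary, and the covariance matrix is unknown. The answer is expressed through

$$
N_k(\lambda)=\sum_{j=1}^p\min\{j^{k/2-1},\,r_j(\lambda)\},\qquad k\ge2,\tag{1}
$$

where $\lambda$ is a relevant eigenvalue and $r_1(\lambda)\ge\dots\ge r_p(\lambda)$ are the values of $\lambda_i^2/(\lambda_i-\lambda)^2$ over all eigenvalues $\lambda_i$. Our upper bound holds for every non-constant link. The lower bounds hold for every bounded Lipschitz link. The computational one concerns statistical query algorithms and low degree tests, not all polynomial time algorithms.

Formula (1) shows that collinearity can help even when no direction has large variance. If the eigenvalues are evenly spread over $[1,2]$, the sample size falls from $p^{k/2}$ to $p^{2k/(k+2)}$. The reason is that the sample covariance matrix confines each relevant eigenvector to about $p^2/n$ consecutive principal components, among which a high order method can afford to search.

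Section 2 sets out the model and the estimator, and proves consistency. Section 3 proves the lower bounds. Section 4 evaluates the sample size for three patterns of collinearity, and Section 5 concludes.

## 2. Model structure, relevant components and the window estimator

### 2.1. Single-index model

We observe $n$ independent copies of $(x,y)$, where

$$
y=g(U)+\epsilon,\qquad U=x'\beta,\qquad x\sim N_p(0,\Sigma),\qquad \beta'\Sigma\beta=1 .
$$

Here $\Sigma$ is positive definite, and $\epsilon\sim N(0,\sigma^2)$ is independent of $x$. The link $g$ is measurable and not almost everywhere constant. Both $g$ and $\sigma>0$ are fixed, whereas $p$, $\Sigma$ and $\beta$ may vary with $n$. For $b\neq0$ put

$$
\rho(b)=|\operatorname{corr}(x'b,U)|=|b'\Sigma\beta|/(b'\Sigma b)^{1/2}.
$$

An estimator $\hat\beta\ne0$ is *consistent* if $\rho(\hat\beta)\to1$ in probability.

The *order* $k$ of the link is the smallest $j\ge1$ for which $E(U^j\mid y)$ is not constant. This is the generative exponent of Damian *et al.* (2024), who showed that every value occurs. It is finite, because otherwise $U$ would have normal moments given $y$ and so would be independent of $y$.

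Let $y^*$ be an independent copy of $y$, and put $\psi(t)=1(y\le t)-1(y^*\le t)$. We regard $\psi$ as an element of $L^2(\Phi)$, where $\Phi$ is the standard normal distribution, so that $\|\psi\|\le1$. For any linear functions $l_1,\dots,l_k$ of $x$,

$$
E(\psi\, l_1\cdots l_k)=a\prod_{j=1}^k\operatorname{cov}(l_j,U),\qquad a=E(\psi U^k)\ne0 .\tag{2}
$$

To see this, write each $l_j$ as $\operatorname{cov}(l_j,U)U$ plus a residual. The residuals are jointly independent of $(U,y,y^*)$, and $E(\psi U^j)=0$ for $j<k$. Equation (2) replaces the identity of Brillinger (1983) on which Naik and Tsai relied.

Throughout, $K$ denotes a positive constant depending only on the fixed quantities, and may change between occurrences. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_t$ for the $L^t$-norm of a random variable. We use four standard facts (Vershynin, 2018; O'Donnell, 2014).

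(i) If $Z$ is standard normal and $B$ is real or complex symmetric, then $|Z'BZ-\operatorname{tr}B|\le K(\|B\|_F\,t^{1/2}+\|B\|t)$ with probability at least $1-4e^{-t}$.

(ii) If $d=o(n)$, all singular values of an $n\times d$ standard normal matrix are $n^{1/2}\{1+o_p(1)\}$.

(iii) A polynomial $F$ of degree $j$ in independent normal variables or random signs satisfies $\|F\|_t\le t^{j/2}\|F\|_2$ for $t\ge1$. With $j=1$, this also holds for the Euclidean norm of a vector of linear forms.

(iv) Over a class of sets of Vapnik–Chervonenkis dimension $d$, empirical probabilities have uniform error $O_p\{(d/n)^{1/2}\}$.

### 2.2. Relevant components

Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\lambda_1,\dots,\lambda_p$ in no particular order. We assume the following condition throughout.

*Condition 1.* For a fixed $M$ and fixed non-zero $\alpha_1,\dots,\alpha_M$ with $\sum\alpha_m^2=1$,

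$$
\beta=\sum_{m=1}^M\alpha_m\lambda_m^{-1/2}v_m .
$$

This is the condition of Helland and Almøy (1994) that Naik and Tsai adopted. We state it for $\beta$ because $\operatorname{cov}(x,y)$ may vanish. The relevant eigenvalues need not be the largest.

In equation (1), take $\lambda_i^2/(\lambda_i-\lambda)^2=\infty$ when $\lambda_i=\lambda$, and set $N_1=N_2$. Define

$$
n_S=\max_{m\le M}N_2(\lambda_m),\qquad n_C=\min_{m\le M}N_k(\lambda_m),\qquad n^*=n_S+n_C .
$$

The statistical term $n_S$ depends on the hardest relevant component. The computational term $n_C$ depends on the easiest, because one component is enough to lead us to the others.

Let $X$ be the $n\times p$ predictor matrix, and let $\hat v_1,\hat v_2,\dots$ be the eigenvectors of $X'X$ in decreasing order of eigenvalue. A *window* is a set of consecutive $\hat v_j$. Lemma 1 shows that each population eigenvector lies close to the span of a short window. Related behaviour is known for Wigner perturbations of a diagonal matrix (von Soosten and Warzel, 2019; Benigni, 2020), and Ledoit and Péché (2011) described sample eigenvectors when $p/n$ converges. We need a version for every dimension and spectrum. Its proof starts from the resolvent identities of Silverstein and Bai (1995).

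**Lemma 1.** Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$. Let $w\le d$ be integers such that

$$
\frac{w}{\log n}\to\infty,\qquad \frac dn\to0,\qquad \frac{N_2(\lambda)}d\to0,\qquad \frac1n\sum_j\min\Big\{\frac nw,r_j(\lambda)\Big\}\to0 .\tag{3}
$$

Then, with probability tending to 1, there is a window of at most $w$ vectors among the first $\min(d,p)$ whose span contains a vector $b$ with $|\Sigma^{1/2}b-v|=o(1)$.

*Proof.* We may assume that $\Sigma$ is diagonal, that $\lambda=1$ and that $v$ is the first co-ordinate vector $e_1$. Column $j$ of $X$ is $\lambda_j^{1/2}Z_j$, where the $Z_j$ are independent $N_n(0,I)$. All estimates below hold uniformly on an event whose probability tends to 1.

*Step 1: small eigenvalues.* Put $\tau=\{N_2(1)/d\}^{1/2}\to0$ and $H=\{j:\lambda_j>\tau\}$. Each $j\in H$ contributes at least $\tau^2$ to $N_2(1)$, so $|H|\le d$. Also $\sum_{j\notin H}\lambda_j^2\le N_2(1)=o(n)$. Write

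$$
\frac{XX'}n=A+\Big(\frac1n\sum_{j\notin H}\lambda_j\Big)I,\qquad A=A_H+B,\qquad A_H=\frac1n\sum_{j\in H}\lambda_jZ_jZ_j' .
$$

Apply fact (i), with $t=3n$, over a $\frac14$-net of the unit sphere with at most $9^n$ points. This gives $\|B\|\le K\{(\sum_{j\notin H}\lambda_j^2/n)^{1/2}+\tau\}$. The same argument applies with weights $\lambda_j^2$. Hence

$$
\|B\|=o(1),\qquad \Big\|\frac1n\sum_{j\notin H}\lambda_j^2Z_jZ_j'\Big\|=o(1).\tag{4}
$$

In particular, all eigenvalues of $A$ other than the largest $|H|$ are $o(1)$.

*Step 2: resolvents.* Put $\delta^2=w/(3n)$, and let $\mathcal R$ be the rectangle of complex numbers $z=t+i\eta$ with $0\le t\le2$ and $\delta/2\le\eta\le1$. For $j\in H$ define

$$
G=(A-zI)^{-1},\quad G_j=(A-\lambda_jZ_jZ_j'/n-zI)^{-1},\quad s=\frac{\operatorname{tr}G}n,\quad s_j=\frac{Z_j'G_jZ_j}n,
$$

and put $\zeta=-1/s$ and $\zeta_j=-1/s_j$. The Sherman–Morrison formula gives

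$$
Z_j'GZ_j/n=1/(\lambda_j-\zeta_j).\tag{5}
$$

Multiplying $1+zs=\operatorname{tr}(AG)/n$ by $\zeta$, we obtain

$$
\zeta-z=\frac1n\sum_{j\in H}\frac{\lambda_j\zeta}{\lambda_j-\zeta_j}+\zeta\,\frac{\operatorname{tr}(BG)}n .\tag{6}
$$

The matrix $G_j$ is independent of $Z_j$. It satisfies $\|G_j\|\le1/\eta$, $\|G_j\|_F^2=\operatorname{Im}(\operatorname{tr}G_j)/\eta$ and the rank 1 bound $|\operatorname{tr}G_j-\operatorname{tr}G|\le1/\eta$. Fact (i) therefore gives

$$
|s_j-s|\le K\Big\{\Big(\frac{\operatorname{Im}(s)\log n}{n\eta}\Big)^{1/2}+\frac{\log n}{n\eta}\Big\}\tag{7}
$$

simultaneously for $j\in H$ and for $z$ in a grid of mesh $n^{-4}$. Since $|Z_j|^2\le2n$, both $s$ and $s_j$ have Lipschitz constant $O(\delta^{-2})=O(n)$. Thus inequality (7) holds on all of $\mathcal R$.

*Step 3: solving $\zeta(z)=1+i\delta$.* For $\omega\in[\delta,\frac12]$, call $z\in\mathcal R$ *admissible* for $\omega$ if $\zeta(z)=1+i\omega$ and $\eta\ge\omega/2$. We claim that an admissible point satisfies

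$$
t=1+o(1),\qquad \eta=\omega\{1+o(1)\}.\tag{8}
$$

At such a point $|s|^2\ge\frac45$ and $\operatorname{Im}(s)\le\omega\le2\eta$. Because $n\delta^2/\log n\to\infty$, inequality (7) yields

$$
\max_{j\in H}|\zeta_j-\zeta|=o(\delta).\tag{9}
$$

Let $\kappa_j=\lambda_j/|\lambda_j-\zeta|$. Then $\kappa_j^2\le\min\{1+\delta^{-2},\lambda_j^2/(\lambda_j-1)^2\}$. By assumption (3), $\sum\kappa_j^2=o(n)$, and hence $\sum_{j\in H}\kappa_j=o(n)$. Moreover,

$$
\operatorname{Im}\frac{\lambda_j\zeta}{\lambda_j-\zeta}=\omega\kappa_j^2,\qquad
\Big|\frac{\lambda_j\zeta}{\lambda_j-\zeta_j}-\frac{\lambda_j\zeta}{\lambda_j-\zeta}\Big|\le o(\omega)(\kappa_j^2+\kappa_j).
$$

The second relation uses equation (9), $|\lambda_j-\zeta|\ge\omega$ and $|\zeta|\le\lambda_j+|\lambda_j-\zeta|$. Thus the first term on the right of equation (6) has modulus $o(1)$ and imaginary part $o(\omega)$. The same is true of the second term, since

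$$
|\operatorname{tr}(BG)|/n\le\|B\|\{\operatorname{Im}(s)/\eta\}^{1/2}=o(1),\qquad |\operatorname{Im}\operatorname{tr}(BG)|/n\le\|B\|\operatorname{Im}(s)=o(\omega).
$$

This proves claim (8).

Let $\Omega$ be the set of $\omega\in[\delta,\frac12]$ having an admissible point. It is closed, by compactness. By claim (8), every admissible point is interior to $\mathcal R$ and has $\eta>\omega/2$. The open mapping theorem then shows that $\Omega$ is relatively open. On the disc $|z-1-i/2|\le\frac14$, step 1 gives $\zeta(z)=z+o(1)$, so $\frac12\in\Omega$ by Rouché's theorem. Hence $\Omega=[\delta,\frac12]$.

*Step 4: the window.* Take $z$ admissible for $\delta$. Let $P$ be the spectral projection of $A$ for the interval $[t-\eta,t+\eta]$. Each eigenvalue in this interval contributes at least $1/(2\eta)$ to $n\operatorname{Im}(s)\le n\delta$. Hence $\operatorname{rank}(P)\le2n\eta\delta\le w$. These eigenvalues are $1+o(1)$, so they are among the largest $|H|$. Thus $X'$ maps the range of $P$ onto the span of a window of the required kind.

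Equations (5), (8) and (9) give $\eta\operatorname{Im}(Z_1'GZ_1)/n=1+o(1)$, and $|Z_1|^2/n=1+o(1)$. The eigenvalues of $\eta\operatorname{Im}(G)$ are at most 1 on the range of $P$, and at most $\frac12$ on its complement. Therefore $|Z_1-PZ_1|=o(n^{1/2})$.

Put $b=X'PZ_1/n$ and $\gamma=\Sigma^{1/2}b$, so that $\gamma_j=\lambda_jZ_j'PZ_1/n$. By equation (4), $\sum_{j\notin H}\gamma_j^2=o(1)$. Also

$$
\sum_{j\in H}\gamma_jZ_j=A_HPZ_1=(A-B)PZ_1=Z_1+o(n^{1/2}).
$$

Fact (ii), applied to the columns $Z_j$ with $j\in H$, now gives $|\gamma-e_1|=o(1)$. ∎

### 2.3. Window estimator

Like PLS, our estimator constructs a small set of factors and then uses the response to combine them. The Krylov sequence of PLS starts from an estimate of $\operatorname{cov}(x,y)$, which may be zero, so we take the factors from windows instead.

Put $d=\lfloor n/\log^3n\rfloor$, $T=\lceil\log n\rceil$ and $w_l=\lfloor d^{2/\max(l,2)}\rfloor$. Divide the sample into four parts of size $\lfloor n/4\rfloor$, and proceed in four steps.

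(a) From the first part, form the matrix $V$ of the first $\min(d,p)$ sample eigenvectors. For each trial order $l=1,\dots,T$, list all windows $W$ of at most $w_l$ columns of $V$.

(b) Let $S$ be the average of $x_ix_i'$ over the second part. Define the factors $f=(W'SW)^{-1/2}W'x$ and $\bar f=(V'SV)^{-1/2}V'x$.

(c) Divide the third part into $T+1$ batches of $4\nu$ observations, with $\nu$ as large as possible. In each batch, half of the observations supply the copies $y^*$. The rest form two independent samples of size $\nu$, the second marked by a tilde. For a symmetric matrix $C$, and for $q=f$ or $q=\bar f$, let $\mathcal T(C;q)$ be the symmetric part of

$$
\frac1{\nu^2}\sum_{i,j=1}^\nu\langle\psi_i,\tilde\psi_j\rangle\,(f_i'C\tilde f_j)^{l-1}\,q_i\tilde q_j' .\tag{10}
$$

Using a new batch each time, compute $C_t=\mathcal T(C_{t-1};f)$ for $t=1,\dots,T$, starting from $C_0=I$. Let $\hat e$ be a unit eigenvector of $\mathcal T(C_T;\bar f)$ with largest absolute eigenvalue. The candidate for $(l,W)$ is $V(V'SV)^{-1/2}\hat e$.

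(d) With $\hat P$ denoting empirical probability in the fourth part, let $\hat\beta_W$ be the candidate that maximizes

$$
\hat{\mathcal H}(b)=\sup_{s,t}\big|\hat P(x'b\le s,\,y\le t)-\hat P(x'b\le s)\hat P(y\le t)\big| .
$$

The procedure uses no knowledge of $g$, $\sigma$, $k$, $M$ or $\Sigma$. It takes a number of elementary operations and symmetric eigendecompositions that is polynomial in $n$ and $p$. For $C=I$, statistic (10) is close to the kernel $U$-statistic of Damian *et al.* (2025). Iterating in $C$ lets us use only second moments and approximate whitening. The criterion in step (d) is that of Blum *et al.* (1961), and it has the following property.

**Lemma 2.** Let $\mathcal B$ be a random set of non-zero vectors in a subspace of dimension $o(n)$, where the subspace is independent of the fourth part of the sample. If $\mathcal B$ contains a consistent estimator, then any maximizer of $\hat{\mathcal H}$ over $\mathcal B$ is consistent.

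*Proof.* The population criterion is a continuous function $\mathcal H(\rho)$ of $\rho=\rho(b)$. By fact (iv), $\hat{\mathcal H}(b)-\mathcal H\{\rho(b)\}\to0$ in probability, uniformly over the subspace. It remains to show that $\mathcal H(\rho)<\mathcal H(1)$ for $\rho<1$.

We have $\mathcal H(0)=0<\mathcal H(1)$. Put $c(s,t)=\operatorname{cov}\{1(U\le s),1(y\le t)\}$, and choose $s_0$ such that $|c(s,t)|\le\mathcal H(1)/2$ for $|s|>s_0$ and all $t$. For $0<\rho<1$ and standard normal $\xi$,

$$
\mathcal H(\rho)=\sup_{s,t}\big|E\,c\big[\{s-(1-\rho^2)^{1/2}\xi\}/\rho,\ t\big]\big| .
$$

The first argument of $c$ lies outside $[-s_0,s_0]$ with a probability that is bounded away from 0 in $s$. Hence $\mathcal H(\rho)<\mathcal H(1)$. ∎

We can now state the upper bound.

**Theorem 1.** Assume condition 1. For every non-constant link, and with no other restriction on $p$ or $\Sigma$, the estimator $\hat\beta_W$ is consistent if $n^*\log^3n=o(n)$.

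*Proof.* By lemma 2, it suffices to find one consistent candidate. Take $l=k$, and write $\bar k=\max(k,2)$ and $w=w_k$. By assumption $n_S+n_C=o(d)$.

For each relevant eigenvalue, assumption (3) holds with $d$ in place of $w$, because $\sum_j\min(n/d,r_j)\le nN_2/d$. By lemma 1, the multiple correlation of $U$ with $V'x$ tends to 1.

Next let $\lambda_m$ attain $n_C$, and let $w_0$ be the number of $j$ with $r_j(\lambda_m)\ge j^{\bar k/2-1}$. Then

$$
(2/\bar k)\,w_0^{\bar k/2}+\sum_{j>w_0}r_j(\lambda_m)\le n_C=o(d).
$$

Thus $w_0=o(w)$, and assumption (3) holds for $\lambda_m$ and $w$. Lemma 1 provides a listed window $W$ for which the multiple correlation of $U$ with $W'x$ is at least $|\alpha_m|-o(1)$.

Fix this window and condition on the first two parts of the sample. By fact (ii), both $f$ and $\bar f$ have covariance matrix $I+o(1)$ in operator norm. With $c=\operatorname{cov}(f,U)$ and $\bar c=\operatorname{cov}(\bar f,U)$, we therefore have

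$$
|\alpha_m|-o(1)\le|c|\le1+o(1),\qquad|\bar c|\to1 .
$$

Let $h$ be one summand of statistic (10), let $c_q=\operatorname{cov}(q,U)$ and let $d_q$ be the dimension of $q$. By identity (2), the conditional expectation of $h$ given its first observation is $\langle\psi,a\rangle(f'Cc)^{k-1}qc_q'$. A second use of identity (2) gives

$$
E\,\mathcal T(C;q)=\|a\|^2(c'Cc)^{k-1}c_qc_q' .\tag{11}
$$

By Hölder's inequality and fact (iii), each of the two conditional expectations of $h$ has mean squared Frobenius norm at most $Kd_q|Cc|^{2k-2}$. In the same way, for a fixed unit vector $e$,

$$
E\|h\|_F^2\le Kd_q^2\|C\|_F^{2k-2},\qquad E|he|^2+E|h'e|^2\le Kd_q\|C\|_F^{2k-2}.
$$

Put $R=\mathcal T(C;q)-E\,\mathcal T(C;q)$. The Hoeffding decomposition yields

$$
\begin{aligned}
E\|R\|_F^2&\le K\big(d_q|Cc|^{2k-2}/\nu+d_q^2\|C\|_F^{2k-2}/\nu^2\big),\\
E|Re|^2&\le K\big(d_q|Cc|^{2k-2}/\nu+d_q\|C\|_F^{2k-2}/\nu^2\big).
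\end{aligned}\tag{12}
$$

Now take $q=f$ and $e=c/|c|$. Multiplying $C_t$ by a non-zero scalar does not change the candidate, so we normalize it in the analysis. Suppose that

$$
e'C_te=1,\qquad|C_te|\le2,\qquad F_t:=\|C_t\|_F\le2+3^{-t}w^{1/2}.\tag{13}
$$

This holds for $t=0$. By equation (11), $C_{t+1}$ is proportional to $ee'+R_t$, where $R_t=R/(\|a\|^2|c|^{2k})$. Since $1\le F_t\le3w^{1/2}$ and $w^{\bar k/2}\le d\le\nu$, inequalities (12) give, conditionally on $C_t$,

$$
E\|R_t\|_F^2\le KF_t^2d/\nu,\qquad E|R_te|^2\le Kd/\nu .
$$

Except with probability $Kd/\nu$, we therefore have $\|R_t\|_F\le F_t/4$ and $|R_te|\le\frac14$. After normalization, $|C_{t+1}e|\le\frac53$ and $F_{t+1}\le\frac43+F_t/3$. Thus property (13) holds at $t+1$.

Because $\nu$ has order $n/\log n$, the total probability of failure is $O(Td/\nu)=O(1/\log n)$. Hence $F_T\le3$ with probability tending to 1. Applying equations (11) and (12) with $q=\bar f$ shows that $\mathcal T(C_T;\bar f)$ is proportional to $\bar c\bar c'+o_p(1)$ in Frobenius norm. Consequently $\hat e=\pm\bar c+o_p(1)$, and $|\operatorname{corr}(\hat e'\bar f,U)|\to1$ in probability. ∎

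## 3. Lower bounds

The *orbit* of $(\Sigma,\beta)$ is the set of pairs $(O\Sigma O',O\beta)$ with $O$ orthogonal. All its members have the same $n_S$ and $n_C$. We prove the lower bounds on each orbit separately. They therefore apply even if the link, the error variance, the spectrum, the relevant eigenvalues and the $\alpha_m$ are known.

### 3.1. Unrestricted estimators

With unlimited computation, the order of the link plays no role. The necessity argument below uses equivariance in the manner of Wahl (2022).

**Theorem 2.** Assume condition 1, and let $g$ be Lipschitz. There is an estimator with $E\{1-\rho^2(\hat\beta)\}\to0$ uniformly on the orbit if and only if $n_S=o(n)$.

*Proof.* If $n_S=o(n)$, choose $d=o(n)$ with $n_S+\log n=o(d)$. Maximize $\hat{\mathcal H}$ over the whole span of the first $\min(d,p)$ sample eigenvectors from step (a). Lemma 1 with $w=d$ and lemma 2 give consistency along every sequence of points of the orbits, and hence uniformly.

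Conversely, suppose that $\hat\beta$ is uniformly consistent. Rotate the predictors by an independent Haar-distributed orthogonal matrix, apply $\hat\beta$ and rotate back. Using $n$ further observations, scale the result $b$ so that their average of $(x_i'b)^2$ is 1. The law of $b$ at the point $O$ of the orbit is then the law of $Ob$ at the point $I$.

Work at the point $I$, in the basis $v_1,\dots,v_p$, and put $\gamma_j=\lambda_j^{1/2}b_j$. The variable $|\gamma|^2$ is distributed as $n/\chi_n^2$, independently of the direction of $b$. For each $m\le M$, consistency therefore implies

$$
E\gamma_m^2\to\alpha_m^2,\qquad\sum_{j>M}E\{\gamma_j^2(1+\gamma_m^2)\}\to0 .\tag{14}
$$

Fix $j>M$, put $\ell=\lambda_j/\lambda_m$, and rotate the plane of $v_m$ and $v_j$ through an angle $t$. The Kullback–Leibler divergence for one predictor vector is $\frac12(\ell+\ell^{-1}-2)\sin^2t$. Since $g$ is Lipschitz, the response adds at most $K(\ell t^2+t^4)$.

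For any statistic $F$, the Cauchy–Schwarz inequality bounds $(E_tF-E_0F)^2$ by $2(E_tF^2+E_0F^2)$ times the squared Hellinger distance, which is at most the divergence. Take $F=b_mb_j$. The derivative of $E_tF$ at $t=0$ is $E(b_m^2-b_j^2)$. Letting $t\to0$ gives

$$
\big(E\gamma_m^2-\ell^{-1}E\gamma_j^2\big)^2\le Kn\max(1,\ell^{-2})\,E(\gamma_m^2\gamma_j^2).
$$

For large $n$, either $E\gamma_j^2\ge\ell\alpha_m^2/2$ or the left-hand side is at least $\alpha_m^4/16$. In both cases $E\{\gamma_j^2(1+\gamma_m^2)\}\ge\min(1,\ell^2)/(Kn)$. Summing over $j$ and using equation (14), we obtain

$$
N_2(\lambda_m)\le M+4\sum_{j>M}\min(1,\lambda_j^2/\lambda_m^2)=o(n).\qquad∎
$$

### 3.2. Statistical queries and low degree tests

For $k\le2$ we have $n^*\le2n_S$, so theorem 2 already matches theorem 1 up to logarithms. For $k\ge3$ we consider two standard classes of procedures.

A *statistical query algorithm* with sample size $n$ (Feldman *et al.*, 2017) asks adaptively for expectations $\pi=E\phi(x,y)$ of functions with values in $[0,1]$. Any answer within $\max[1/n,\{\pi(1-\pi)/n\}^{1/2}]$ of $\pi$ is valid.

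A statistic has *degree at most $D$* if it is a sum of square integrable terms, each depending on at most $D$ of the $x_i$ and arbitrarily on the responses. This includes polynomials of degree $D$ in the predictors.

**Theorem 3.** Assume condition 1, and let $g$ be bounded and of order $k\ge3$. Suppose that $n_S\le n$, and that $D=D_n\ge2$ is an even integer with

$$
nD^{k/2}\log^3n=o(n_C).
$$

There are a prior on the orbit, and a distribution $Q$ under which $x$ and $y$ are independent, with the following properties.

(a) For every statistical query algorithm making at most $e^D$ queries, there are valid answers under which its output satisfies $E\rho^2(\hat\beta)=o(1)$, the expectation including the prior.

(b) If $P$ is the law of the sample under the prior, then $|E_PF-E_QF|\le o(1)\operatorname{var}_Q(F)^{1/2}$, uniformly over statistics $F$ of degree at most $D$.

*Proof.* The aim is to spread each relevant eigenvector over many co-ordinates, keeping the spectrum unchanged and the covariance matrix almost diagonal. Write $N=n_C$.

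*Step 1: clusters of eigenvalues.* Fix $m\le M$. The terms of $N_k(\lambda_m)$ with $r_j\le N/(2n)$ sum to at most $\{N/(2n)\}N_2(\lambda_m)\le N/2$. The other terms sum to at least $N/2$, and there are at most $N_2(\lambda_m)\le n$ of them. Comparison with the harmonic series gives an index $w_m\le n$ for which, with $\delta_m=r_{w_m}(\lambda_m)^{-1/2}$,

$$
w_m^{-k/2}\le\frac{4\log n}N,\qquad\frac{\delta_m^2}{w_m}\le\frac{4\log n}N,\qquad\delta_m^2\le\frac{2n}N .\tag{15}
$$

In particular $w_m\to\infty$ and $\delta_m\log n\to0$. At least $w_m$ eigenvalues lie within $2\delta_m\lambda_m$ of $\lambda_m$. Treating the $w_m$ in increasing order, we can select from these clusters disjoint sets $J_m$ of $\lfloor w_m/(2M)\rfloor$ irrelevant indices.

*Step 2: the prior.* Consider one set $J_m$. Write $w=|J_m|$ and $\delta=\delta_m$, and scale so that $\lambda_m=1$. Bisect $[1-2\delta,1+2\delta]$ repeatedly, always keeping a closed half that contains at least half of the remaining eigenvalues from $J_m$. The intervals shrink to a point $\mu$. Ordered by distance from $\mu$, the eigenvalues $\mu_1,\dots,\mu_w$ from $J_m$ satisfy

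$$
|\mu_j-\mu|\le8\delta j/w .
$$

On the $w+1$ co-ordinates $\{m\}\cup J_m$, take the Helmert basis

$$
h_0=\frac{(1,\dots,1)'}{(w+1)^{1/2}},\qquad h_j=\frac{(1,\dots,1,-j,0,\dots,0)'}{\{j(j+1)\}^{1/2}}\quad(j=1,\dots,w),
$$

where $h_j$ begins with $j$ 1s. Rotate $v_m$ to $h_0$, and the eigenvector of $\mu_j$ to $h_j$. This block of $\Sigma$ becomes

$$
\mu I+(1-\mu)h_0h_0'+\sum_{j=1}^w(\mu_j-\mu)h_jh_j' .
$$

Number its co-ordinates from 0. For $i<l$, its $(i,l)$ entry has modulus at most

$$
\frac{2\delta}{w+1}+\frac{|\mu_l-\mu|}{l+1}+\sum_{j>l}\frac{|\mu_j-\mu|}{j(j+1)}\le\frac{K\delta\log n}w .
$$

Doing this in every block gives a point $(\Sigma_1,\beta_1)$ of the orbit. Let $\Sigma_0$ be the diagonal part of $\Sigma_1$, and put

$$
\Delta=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I,\qquad b=\Sigma_0^{1/2}\beta_1 .
$$

Then $\Delta$ has zero diagonal and $b'(I+\Delta)b=1$. Both $\Delta$ and $b$ vanish outside the blocks, and within block $m$

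$$
|\Delta_{il}|\le K\delta_m\log(n)/w_m,\qquad|b_i|\le Kw_m^{-1/2}.\tag{16}
$$

Hence $\|\Delta\|_F=o(1)$.

The prior is the law of $(\theta\Sigma_1\theta,\theta\beta_1)$, where $\theta$ is a diagonal matrix of independent random signs. Under $Q$, let $x\sim N(0,\Sigma_0)$, and let $y$ be independent of $x$ with its true marginal density $p(y)$. From now on we use the co-ordinates $\Sigma_0^{-1/2}x$. In these, the covariance matrix at $\theta$ is $I+\theta\Delta\theta$ and the index vector is $\theta b$.

*Step 3: pairs of likelihood ratios.* Let $L_\theta$ be the likelihood ratio of one observation against $Q$. For independent $\theta$ and $\tilde\theta$, put $\chi=E_Q(L_\theta L_{\tilde\theta})-1$. We show that

$$
\|\chi\|_t\le Kt^{k/2}\log^3(n)/N,\qquad t\ge1 .\tag{17}
$$

By symmetry we may replace $(\theta,\tilde\theta)$ by $(I,\theta)$. Write $\tilde\Delta=\theta\Delta\theta$ and $\tilde b=\theta b$. Completing the square gives

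$$
1+\chi=\det(I-\Delta\tilde\Delta)^{-1/2}\{1+E\,\Psi(b'\xi,\tilde b'\xi)\},
$$

where $\xi$ is centred normal with covariance $(I+\tilde\Delta)(I-\Delta\tilde\Delta)^{-1}(I+\Delta)$, and

$$
\Psi(u,\tilde u)=\int\frac{\{p(y\mid u)-p(y)\}\{p(y\mid\tilde u)-p(y)\}}{p(y)}\,dy .
$$

The covariance of $\xi$ is $I+\Delta+\tilde\Delta+O(\|\Delta\tilde\Delta\|)$. Hence $(b'\xi,\tilde b'\xi)$ has covariance $I_2+\Gamma$, where

$$
\|\Gamma\|\le K\kappa,\qquad\kappa=|b'\theta b|+|\Delta\theta b|+\|\Delta\theta\Delta\|_F .
$$

The function $\Psi$ is bounded, because $g$ is bounded and the errors are normal. By the definition of $k$, it is orthogonal under $N(0,I_2)$ to $u^i\tilde u^j$ whenever $i<k$ or $j<k$. It is therefore orthogonal to every polynomial of degree below $2k$.

At $\Gamma=0$, a $j$th derivative in $\Gamma$ of the $N(0,I_2+\Gamma)$ density is the standard density times a polynomial of degree at most $2j$. Taylor's theorem thus gives $|E\Psi|\le K\|\Gamma\|^k$ when $\|\Gamma\|\le\frac12$, and boundedness gives the same inequality otherwise. Expanding the log-determinant, we conclude that

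$$
|\chi|\le K\big\{|\operatorname{tr}(\Delta\tilde\Delta)|+\|\Delta\theta\Delta\|_F^2+\kappa^k\big\}.\tag{18}
$$

Put $w_*=\min_m w_m$. Inequalities (15) and (16) yield

$$
\begin{aligned}
E\{\operatorname{tr}(\Delta\tilde\Delta)\}^2&=2\sum_{i,l}\Delta_{il}^4\le K\{\log^3(n)/N\}^2,\\
E\|\Delta\theta\Delta\|_F^2&=\sum_i|\Delta e_i|^4\le K\min\{\log^3(n)/N,\ 1/w_*\},\\
E(b'\theta b)^2+E|\Delta\theta b|^2&=\sum_ib_i^2(b_i^2+|\Delta e_i|^2)\le K/w_* .
\end{aligned}
$$

Inequality (17) follows from inequality (18), fact (iii) and $w_*^{-k/2}\le4\log(n)/N$.

*Step 4: conclusions.* We pass from moments of $\chi$ to lower bounds as in Brennan *et al.* (2021). By inequality (17), $\varepsilon_n:=n\|\chi\|_D\to0$.

For part (b), expand the likelihood ratio of the sample as

$$
\sum_{\mathcal A\subseteq\{1,\dots,n\}}E_\theta\prod_{i\in\mathcal A}\{L_\theta(x_i,y_i)-1\}.
$$

Since $E_Q(L_\theta\mid y)=1$, the terms are mutually orthogonal, and those with $|\mathcal A|>D$ are orthogonal to $F$. The terms with $1\le|\mathcal A|\le D$ have total squared norm

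$$
\sum_{t=1}^D\binom ntE\chi^t\le\sum_{t\ge1}\varepsilon_n^t=o(1).
$$

The Cauchy–Schwarz inequality proves part (b).

For part (a), let a query $\phi$ have mean $\pi_\theta$ at $\theta$ and mean $\pi_0$ under $Q$. The Cauchy–Schwarz inequality in $L^2(Q^D)$ gives

$$
E_\theta(\pi_\theta-\pi_0)^D=\big\langle E_\theta(L_\theta-1)^{\otimes D},(\phi-\pi_0)^{\otimes D}\big\rangle\le(E\chi^D)^{1/2}\{\pi_0(1-\pi_0)\}^{D/2}.
$$

Except with prior probability $(2\varepsilon_n)^{D/2}$, we therefore have

$$
(\pi_\theta-\pi_0)^2\le\frac{\pi_0(1-\pi_0)}{2n}\le\frac{\pi_\theta(1-\pi_\theta)+|\pi_\theta-\pi_0|}{2n},
$$

which makes $\pi_0$ a valid answer. Answer $\pi_0$ whenever it is valid, and $\pi_\theta$ otherwise. Since $e^D(2\varepsilon_n)^{D/2}\to0$, the output agrees, with probability tending to 1, with the output under the answers $\pi_0$. That output is independent of $\theta$.

Finally put $c=(I+\Delta)b$. By inequalities (16), $\max_ic_i^2\le K/w_*$. For any fixed $u\ne0$,

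$$
E_\theta\rho^2(u)\le2E_\theta(u'\theta c)^2/|u|^2\le K/w_*\to0.\qquad∎
$$

To combine the results, let $g$ be bounded and Lipschitz, and suppose that $n\log^{k+3}n=o(n^*)$. If $n_S>n$ infinitely often, theorem 2 rules out uniform consistency for every estimator. Otherwise $k\ge3$, and theorem 3 applies with $D$ of order $\log^2n$, which allows more queries than any power of $n$. In this sense $n^*$ is the required sample size up to logarithmic factors.

## 4. Examples

We evaluate $n^*$ for three patterns of collinearity, taking $k\ge2$. The symbol $\asymp$ denotes equality of orders.

### 4.1. Eigenvalues evenly spread

Let the eigenvalues be $1+j/p$ for $j=1,\dots,p$. Whichever of them are relevant, $r_j\asymp p^2/j^2$ for $j\ge2$. The two arguments of the minimum in equation (1) cross at $j\asymp p^{4/(k+2)}$. Hence

$$
n_S\asymp p,\qquad n^*\asymp p^{2k/(k+2)} .
$$

Table 1 compares this with uncorrelated predictors, for which $n^*\asymp p^{k/2}$, in agreement with Damian *et al.* (2024).

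**Table 1.** Exponent of $p$ in $n^*$

| Order $k$ | 2 | 3 | 4 | 6 | 10 | Limit |
|---|---|---|---|---|---|---|
| $\Sigma=I$ | 1 | 3/2 | 2 | 3 | 5 | $\infty$ |
| Evenly spread eigenvalues | 1 | 6/5 | 4/3 | 3/2 | 5/3 | 2 |

This example also shows the cost of not knowing $\Sigma$. If it were known, we could compute $\hat{\mathcal H}(v_j)$ for every $j$, with uniform error $O_p\{(\log p/n)^{1/2}\}$. The population criterion is zero for irrelevant eigenvectors and, by identity (2), positive for relevant ones. Screening followed by lemma 2 on fresh data would then be consistent as soon as $n/\log p\to\infty$. Here the gap between $p$ and $p^{2k/(k+2)}$ arises entirely because the covariance matrix must be estimated.

### 4.2. Eigenvalues decaying polynomially

Let the eigenvalues be $j^{-a}$ with $a>\frac12$ fixed, a common model for curves and spectra. Suppose that the relevant ones have ranks $J_1<\dots<J_M$. For $\lambda=J^{-a}$, the eigenvalue of rank $i\in[J/2,2J]$ gives a ratio of order $J^2/(i-J)^2$ in equation (1). All the other ratios sum to $O(J)$. Hence

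$$
n^*\asymp J_1^{2k/(k+2)}+J_M .
$$

This does not involve $p$, which may exceed $n$ by any amount.

### 4.3. Equicorrelated predictors

As in the second simulation of Naik and Tsai (2000), let the predictors have unit variances and a fixed common correlation $\varrho\in(0,1)$. The eigenvalue $1+(p-1)\varrho$ has $N_k=O(1)$. The eigenvalue $1-\varrho$ has multiplicity $p-1$, so $N_k\asymp p^{k/2}$ and $N_2\asymp p$.

If the coefficients in $\beta$ sum to 0, then $n^*\asymp p^{k/2}$, however large the correlation. If both eigenspaces carry fixed positive shares of the index, then $n^*\asymp p$ for every link. The second case is the kind of gain found for spiked covariance matrices by Ba *et al.* (2023) and Mousavi-Hosseini *et al.* (2023).

## 5. Conclusions

For normal predictors with a fixed number of relevant components, we have shown that the structure underlying PLS permits polynomial time estimation of the index for every non-constant link. The sample size is governed by formula (1), and so by the spacing of the eigenvalues around the relevant ones. The condition number is a poor guide: it is at most 2 in Section 4.1, where collinearity gives a large gain, and of order $p$ in Section 4.3, where it may give none.

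The upper and computational lower bounds differ by logarithmic factors, and the latter is restricted to bounded links and the two classes of Section 3.2. The results are asymptotic, and the sample splitting was chosen to keep the proofs short. We have not treated non-normal predictors or a growing number of relevant components.
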